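\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newcommand{\summary}[1]{\medskip\noindent\fbox{\parbox{0.97\linewidth}{#1}}\medskip}

\newcommand{\nm}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\LTL}{\nm{LTL}}
\newcommand{\CTL}{\nm{CTL}}
\newcommand{\CTLs}{\nm{CTL^*}}
\newcommand{\QCTL}{\nm{QCTL}}
\newcommand{\QCTLs}{\nm{QCTL^*}}
\newcommand{\MSO}{\nm{MSO}}
\newcommand{\RMSO}{\nm{RMSO}}
\newcommand{\QBF}{\nm{QBF}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\All}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
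\newcommand{\calA}{\mathcal{A}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ca}{\mathbf{a}}
\newcommand{\cb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\cd}{\mathbf{d}}

\title{Compiling \QCTLs\ into \QCTL\ in quadratic size,\\ with a criterion for other path logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantified \CTL\ (\QCTL) with the \emph{structure semantics} has been proposed as an intermediate language between specification logics and \QBF\ solvers. The usual translations of path properties into this language are exponential. We show that every \QCTLs\ formula of size $m$, even with time bounds written in binary, is equivalent on all Kripke structures to a \QCTL\ formula, and hence to an \MSO\ formula, of size $O(m^2)$. An exponent below $2$ would lower the exponent in Savitch's theorem. We then consider any linear-time logic whose formulas and their complements have B\"uchi automata of exponential size. We prove that such a logic translates into \QCTL\ in polynomial time if, and only if, its model-checking problem has a \emph{lean} reduction to \QBF: one whose work space, number of quantifier blocks, and number of variables and gates per state are polynomial in the size of the formula and the logarithm of the number of states.
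\end{abstract}

\section{Introduction}

Since the work of Pnueli~\cite{Pnu77}, many temporal logics have been designed for specifying reactive systems. \LTL\ describes single executions, \CTL~\cite{CE82} describes how executions branch, and \CTLs~\cite{EH86} combines the two. Rather than building a model checker for each logic, one would like to compile all of them into one core language.

\QCTL, which adds quantifiers over atomic propositions to \CTL, is a candidate for this role. Its quantifiers may label the execution tree (the \emph{tree semantics}) or the states of the model (the \emph{structure semantics})~\cite{Kup95,Fre01}. In both cases \QCTL\ has the expressive power of monadic second-order logic (\MSO) and of \QCTLs, the quantified extension of \CTLs~\cite{LM14}. For the tree semantics, the cost of several translations has been analysed in~\cite{LM24}.

For the structure semantics, Hossain and Laroussinie~\cite{HL20} reduce the model checking of a \QCTL\ formula $\Phi$ on a structure $\K$ to a \QBF\ instance of size $O(|\K|\cdot|\Phi|)$. They motivate their work by the ability of \QCTL\ to encode other logics, and they leave two directions open: timed modalities, and further logics that admit such reductions. Expressive power alone does not settle these questions, because the encoding must also be \emph{small}. The translations of \CTLs\ into \QCTL\ that we know of for this semantics go through B\"uchi automata or the $\mu$-calculus, and they cost at least one exponential.

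This cost looks natural. A path may have to return to a state exponentially often, each time with different subformulas left to satisfy, while a quantified proposition stores only one bit in that state. Repeated squaring~\cite{Sav70,SM73,DHK05} avoids recording the path, but the number of squarings grows with the structure, so it does not give one formula valid on all structures.

In this paper we show that the exponential cost can be avoided.
\begin{itemize}
\item Every \QCTLs\ formula of size $m$, possibly with time bounds in binary, has an equivalent \QCTL\ formula of size $O(m^2)$. On structures with at least $2^m$ reachable states, size $O(m)$ suffices (Theorem~\ref{th-main}).
\item Consider a linear-time logic whose formulas and their complements have B\"uchi automata of exponential size. It has a polynomial-time translation into \QCTL\ if and only if it has a \emph{lean} reduction to \QBF\ (Theorem~\ref{th-char}). Lean means that, for a formula $\varphi$ and $n$ states, the reduction uses space $t$ and produces $nt$ variables and gates in $t$ quantifier blocks, with $t$ polynomial in $|\varphi|+\log n$. The automata only have to exist: the translation never computes them.
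\item Translating \LTL\ path properties with an exponent below $2$ would lower the exponent in Savitch's theorem. Conversely, a lower bound $m^{1+\varepsilon}$ would separate \nm{NL} from alternating logarithmic time (Theorem~\ref{th-opt}).
\end{itemize}
Thus, among path logics with exponential automata, \QCTL\ is a universal intermediate language for lean reductions.

Two ideas make the formulas independent of the structure. First, by Hall's theorem~\cite{Hal35}, a simple path in the product of a structure with an automaton has closely spaced checkpoints that lie over pairwise distinct states. One labelling can record all of them. Second, a large structure has room to store an automaton, and a formula that is correct on \emph{small} structures can check that automaton.

The other ingredients are classical. Immerman and Vardi~\cite{IV97} embedded \CTLs\ linearly into transitive-closure logic with Boolean variables. This is the closest earlier result, and Section~\ref{sec-path} adapts it; our task is to remove their closure operator. We also use the multiway form of Savitch's recursion due to Nepomnja\v{s}\v{c}i\u{\i}~\cite{Nep70}, standard devices that avoid duplicating subformulas~\cite{FR79,Pud98}, and the coding of computations by sets of elements as in Lynch~\cite{Lyn82}.

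Section~\ref{sec-def} gives the definitions. Section~\ref{sec-star} treats \QCTLs, Section~\ref{sec-other} treats general path logics, and Section~\ref{sec-opt} discusses the quadratic bound. Two routine proofs are in the appendix.

\section{Definitions}
\label{sec-def}

\subsection{Kripke structures}

A \emph{Kripke structure} $\K=\langle V,E,\ell\rangle$ has a nonempty set $V$ of states, a relation $E\subseteq V\times V$ giving each state at least one successor, and a labelling $\ell$ of states by sets of atomic propositions. We allow $V$ to be infinite, except in inputs to algorithms, where $|\K|=|V|+|E|$. A pair $(\K,x)$ is \emph{rooted} if every state is reachable from $x$. Logarithms are in base $2$.

\subsection{\QCTLs\ and \QCTL}

\begin{definition}
State formulas $\Phi$ and path formulas $\alpha$ of \QCTLs\ are given by:
\begin{align*}
\Phi &::= p \mid \neg\Phi \mid \Phi\vee\Phi \mid \exists p.\,\Phi \mid \Ex\alpha\\
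\alpha &::= \Phi \mid \neg\alpha \mid \alpha\vee\alpha \mid \X\alpha \mid \alpha\U\alpha \mid \alpha\U_{<d}\alpha
\end{align*}
where $p$ is an atomic proposition and $d\geq1$ is written in binary.
\end{definition}

We have $\K,x\models\Ex\alpha$ if some infinite path from $x$ satisfies $\alpha$, and $\K,x\models\exists p.\,\Phi$ if $\Phi$ holds at $x$ for some choice of the set of states labelled by $p$. The modalities $\X$ and $\U$ have their usual meaning. A path satisfies $\alpha\U_{<d}\beta$ if $\beta$ holds at some position $j$ with $0\leq j<d$ and $\alpha$ holds at all earlier positions. The operators $\wedge$, $\Rightarrow$, $\forall$, $\All$, $\F$ and $\G$ are the usual abbreviations.

\QCTL\ is the fragment in which temporal operators occur only in the forms $\Ex\X\Phi$, $\Ex\Phi\U\Psi$ and $\All\Phi\U\Psi$, with $\Phi$ and $\Psi$ state formulas. It has neither time bounds nor $\Leftrightarrow$. The \emph{size} of a formula is its number of symbols, without sharing of subformulas. As in~\cite{HL20} a proposition counts for one; a bound $d$ counts for its number of digits.

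Two state formulas are \emph{equivalent} if they agree on all pairs $(\K,x)$. Truth at $x$ depends only on the states reachable from $x$, so it is enough to consider rooted pairs. Execution trees are Kripke structures, so equivalent formulas also agree in the tree semantics.

\subsection{Monadic logic with registers}

We write our formulas in an auxiliary logic. It has variables for states, for sets of states, and for bits. Atomic propositions are treated as set variables. A \emph{configuration of width $w$} is an element of $V\times\bits^w$, and its second component is its \emph{register}. Bold letters denote tuples made of one state variable and $w$ bit variables.

\begin{definition}
The formulas of \RMSO\ are given by:
\[
\theta ::= E(x,y)\mid x=y\mid X(x)\mid r\mid\neg\theta\mid\theta\vee\theta\mid\theta\Leftrightarrow\theta\mid\exists\xi.\,\theta\mid[\nm{TC}_{\ca,\cb}\,\theta](\cc,\cd)
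\]
where $r$ is a bit variable, $\xi$ is a variable of any sort, and $\ca,\cb,\cc,\cd$ have a common width $w$.
\end{definition}

The last formula is a \emph{closure of width $w$}. It holds if $\cd$ is reachable from $\cc$ in zero or more steps of the relation $\theta(\ca,\cb)$, the other free variables of $\theta$ being parameters. Each variable occurrence counts for one in the size, so this operator contributes more than $w$ symbols. \MSO\ is the fragment without bits, closures and $\Leftrightarrow$.

A map $f\colon V\to\bits^w$ is represented by $w$ set variables, so we can quantify over such maps. We freely put constants and atoms in place of bit variables. Equality, order and successor on $w$-bit numbers have closure-free definitions of size $O(w)$, obtained by quantifying over the carries.

\begin{lemma}
\label{lem-mso}
The following translations are computable in polynomial time.
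\begin{enumerate}
\item Let $\theta(x)$ be a closure-free \RMSO\ formula whose free variables other than $x$ are set variables. There is a \QCTL\ formula of size $O(|\theta|)$ that agrees with it on all rooted pairs $(\K,x)$.
\item Every \QCTL\ formula $\Psi$ agrees on all pairs $(\K,x)$ with an \MSO\ formula $\Psi^\circ(x)$ of size $O(|\Psi|)$.
\end{enumerate}
\end{lemma}

This is the correspondence of~\cite{LM14}, with care taken over sizes. The proof is in Appendix~\ref{app-mso}.

\subsection{Quantified circuits}

We present \QBF\ instances as circuits. A \emph{quantified circuit} is an acyclic circuit with one output, whose \emph{nodes} are variables, negation gates, and $\wedge$- and $\vee$-gates of arbitrary fan-in. Gates of fan-in zero are the constants. Each variable has a \emph{level} $i\geq1$. Variables are quantified in order of increasing level, existentially at odd levels and universally at even levels. A circuit is written as a list of nodes, numbered consecutively from $0$, and a list of wires. Its size is the number of nodes and wires.

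The next lemma is a variant of the reduction \textsf{PNF} of~\cite{HL20}. It is proved in Appendix~\ref{app-qbf}.

\begin{lemma}
\label{lem-qbf}
Given a \QCTL\ formula $\Psi$, a structure $\K$ with $n$ states and a state $x$, one can print, in space polynomial in $|\Psi|+\log n$, a quantified circuit that is true iff $\K,x\models\Psi$. It has $O(n|\Psi|)$ nodes, $O(|\K|\cdot|\Psi|)$ wires and $O(|\Psi|)$ levels. It depends on $\ell$ only through one constant for each state and each free proposition of $\Psi$.
\end{lemma}

\section{Translating \QCTLs}
\label{sec-star}

\subsection{Overview}

\begin{theorem}
\label{th-main}
For every \QCTLs\ formula $\Phi$ one can compute in polynomial time an equivalent \QCTL\ formula of size $O(|\Phi|^2)$.

More generally, given an integer $h\geq1$, one can compute in polynomial time a \QCTL\ formula of size $O(|\Phi|\cdot\lceil|\Phi|/h\rceil)$ that agrees with $\Phi$ on every pair $(\K,x)$ with at least $2^h-1$ reachable states.
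\end{theorem}

We will see that \QCTLs\ embeds linearly into \RMSO, so the main task is to eliminate closures. The textbook definition of reachability quantifies over a set of configurations, which takes $2^w$ set variables. We proceed in three steps instead. We cut a path into short pieces whose endpoints fit into one labelling. We give short names to the states of each piece. We then solve a reachability problem on names, whose size does not depend on $\K$.

\subsection{Checkpoints}

\begin{lemma}
\label{lem-hall}
Let $Q$ be a finite set with $N$ elements, and consider a directed graph on $V\times Q$ in which $d$ is reachable from $c$. There are a map $f\colon V\to Q$ and a sequence $c=e_0,e_1,\dots,e_{r+1}=d$, with $r\geq0$, such that:
\begin{enumerate}
\item each of $e_1,\dots,e_r$ has the form $(y,f(y))$;
\item for $0\leq i\leq r$, some path from $e_i$ to $e_{i+1}$ has at most $2N$ vertices.
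\end{enumerate}
\end{lemma}

\begin{proof}
Take a path from $c$ to $d$ without repeated vertices. Cut it into $r$ blocks of $N$ consecutive vertices, followed by fewer than $N$ remaining vertices. Let $S_i\subseteq V$ be the set of first components in the $i$-th block.

Any $j$ blocks contain $jN$ distinct vertices, and at most $N$ vertices have the same first component. Hence the union of any $j$ of the sets $S_i$ has at least $j$ elements. By Hall's theorem, there are pairwise distinct $y_1\in S_1,\dots,y_r\in S_r$. Choose a vertex $e_i=(y_i,q_i)$ in the $i$-th block, put $f(y_i)=q_i$, and extend $f$ arbitrarily. The part of the path from $e_i$ to $e_{i+1}$ lies within two consecutive blocks, where the remainder counts as a block.
\end{proof}

The number $r$ of checkpoints is unbounded, but one set variable is enough to follow them. Let $D$ be $V\times\bits^w$ or $\bits^w$, let $R$ be a binary relation on $D$, and let $\sigma\colon V\to D$. We define:
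\begin{align*}
\nm{Hop}_{R,\sigma}(a,b) \;=\; \forall Z.\,\exists a',b'.\,\Big(\;
&\big(a'=a\vee\exists y.\,(Z(y)\wedge a'=\sigma(y))\big)\\
{}\wedge{}&\big(b'=b\vee\exists y.\,(\neg Z(y)\wedge b'=\sigma(y))\big)\wedge R(a',b')\Big)
\end{align*}
Note that $R$ occurs only once.

\begin{lemma}
\label{lem-hop}
$\nm{Hop}_{R,\sigma}(a,b)$ holds iff there is a sequence $a=e_0,e_1,\dots,e_{r+1}=b$, with $r\geq0$, such that $e_1,\dots,e_r\in\sigma(V)$ and $R(e_i,e_{i+1})$ for all $i\leq r$.
\end{lemma}

\begin{proof}
Suppose that such a sequence exists, with $e_i=\sigma(y_i)$ for $1\leq i\leq r$. Given $Z$, let $i$ be the least index such that $i=r$ or $y_{i+1}\notin Z$. Then $i=0$ or $y_i\in Z$, and we can take $(a',b')=(e_i,e_{i+1})$.

Conversely, let $Z$ be the set of states $y$ for which such a sequence leads from $a$ to $\sigma(y)$, and let $a',b'$ be given by the formula. The first and third conjuncts give such a sequence from $a$ to $b'$. So $b'$ cannot be $\sigma(y)$ with $y\notin Z$, and therefore $b'=b$.
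\end{proof}

\subsection{Eliminating closures}

\begin{proposition}
\label{prop-elim}
Let $\theta$ be closure-free and let $h\geq1$. On all structures with at least $2^h-1$ states, a closure $[\nm{TC}_{\ca,\cb}\,\theta](\cc,\cd)$ of width $w$ is equivalent to a closure-free formula of size
\[
|\theta|+O\big((w+1)\lceil(w+1)/h\rceil\big).
\]
This formula is computable in polynomial time.
\end{proposition}

\begin{proof}
We use a set variable $U$ and a map $\nu\colon V\to\bits^{w+1}$. For $\ca=(y,\bar r)$, write $U(\ca)$ for $U(y)$, and call $\nu(\ca)=(\nu(y),\bar r)$ the \emph{name} of $\ca$. Names have $k=2w+1$ bits. Using fresh bound variables at each stage, define relations on $\bits^k$ by:
\begin{align*}
R_0(\bar s,\bar t) &= (\bar s=\bar t)\vee\exists\ca,\cb.\,\big(U(\ca)\wedge U(\cb)\wedge\nu(\ca)=\bar s\wedge\nu(\cb)=\bar t\wedge\theta(\ca,\cb)\big)\\
R_{i+1}(\bar s,\bar t) &= \exists g\colon V\to\bits^k.\;\nm{Hop}_{R_i,g}(\bar s,\bar t)
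\end{align*}
By Lemma~\ref{lem-hop}, every $R_i$ is contained in the reflexive and transitive closure $R_0^*$.

We claim that $R_i$ contains all pairs joined by at most $2^{hi}$ steps of $R_0$. This holds for $i=0$. A path of at most $2^{h(i+1)}$ steps splits into $2^h$ pieces, possibly empty, of at most $2^{hi}$ steps each. Since $|V|\geq2^h-1$, some $g$ has all the splitting points in its image, and Lemma~\ref{lem-hop} gives the induction step. There are only $2^k$ names, so $R_j=R_0^*$ for $j=\lceil k/h\rceil$.

Now put:
\[
\nm{Near}(\ca,\cb)=\exists U,\nu.\,\big(\text{$\nu$ is injective on $U$}\wedge U(\ca)\wedge U(\cb)\wedge R_j(\nu(\ca),\nu(\cb))\big).
\]
When $\nu$ is injective on $U$, a name belongs to at most one configuration over $U$. An $R_0$-path from $\nu(\ca)$ to $\nu(\cb)$ then lifts to a $\theta$-path from $\ca$ to $\cb$. Hence $\nm{Near}$ implies reachability by $\theta$. Conversely, suppose that a $\theta$-path from $\ca$ to $\cb$ has at most $2^{w+1}$ vertices. The set $U$ of its states can be named injectively with $w+1$ bits, so $\nm{Near}(\ca,\cb)$ holds.

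The required formula is
\[
\exists f\colon V\to\bits^w.\;\nm{Hop}_{\nm{Near},\sigma}(\cc,\cd),\qquad\text{where }\sigma(y)=(y,f(y)).
\]
It implies the closure by Lemma~\ref{lem-hop}. The converse follows from Lemma~\ref{lem-hall} with $N=2^w$, together with Lemma~\ref{lem-hop}.

The formula contains one copy of $\theta$. Each of the definitions of $R_0,\dots,R_j$, $\nm{Near}$ and the final formula adds $O(w+1)$ symbols.
\end{proof}

\begin{corollary}
\label{cor-rmso}
Let $\theta(x)$ be an \RMSO\ formula whose free variables other than $x$ are set variables, and let $h\geq1$. One can compute in polynomial time a \QCTL\ formula of size $O(|\theta|\cdot\lceil|\theta|/h\rceil)$ that agrees with $\theta$ on all rooted pairs with at least $2^h-1$ states. For $h=1$ this covers all rooted pairs.
\end{corollary}

\begin{proof}
Eliminate the closures from the inside out. No subformula is copied, so the costs add up, and the widths $w_i$ satisfy $\sum_i(w_i+1)\leq|\theta|$. Then apply Lemma~\ref{lem-mso}.
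\end{proof}

\subsection{Dealing with path formulas}
\label{sec-path}

We first express B\"uchi conditions, in a way that also works on infinite structures.

\begin{lemma}
\label{lem-fair}
Let $\theta(\ca,\cb)$ and $F_1(\ca),\dots,F_k(\ca)$ be closure-free formulas on configurations of width $w$. There is a formula $\nm{Fair}(\cc)$ that holds iff some infinite $\theta$-path from $\cc$ meets every $F_i$ infinitely often. It has size $O(w+|\theta|+\sum_i|F_i|)$ and contains two closures, of width at most $w+k+1$.
\end{lemma}

\begin{proof}
Extend the register with flags $s_0,\dots,s_k$. Allow a step from $(\ca,\bar s)$ to $(\cb,\bar t)$ when
\[
\theta(\ca,\cb)\wedge t_0\wedge\bigwedge_{1\leq i\leq k}\big(t_i\Leftrightarrow(s_i\vee F_i(\ca))\big).
\]
Let $\nm{Round}(\ca,\cb)$ be the closure stating that $(\cb,\bar1)$ is reachable from $(\ca,\bar0)$. It holds iff some $\theta$-path from $\ca$ to $\cb$ has at least one step and meets every $F_i$ before its last position. Define $\nm{Fair}(\cc)$ as:
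\begin{align*}
\exists\bar r,Z.\,\Big(\;&\exists y.\,\big(Z(y)\wedge[\nm{TC}_{\ca,\cb}\,\theta](\cc,(y,\bar r))\big)\\
{}\wedge{}&\forall y.\,\big(Z(y)\Rightarrow\exists z.\,(Z(z)\wedge\nm{Round}((y,\bar r),(z,\bar r)))\big)\Big)
\end{align*}
If this formula holds, concatenating rounds gives the required path. Conversely, some register value $\bar r$ occurs infinitely often on such a path. Take for $Z$ the set of states $y$ such that $(y,\bar r)$ occurs on it.
\end{proof}

\begin{proposition}
\label{prop-tableau}
Every \QCTLs\ formula $\Phi$ agrees on all pairs $(\K,x)$ with an \RMSO\ formula $\widetilde\Phi(x)$ of size $O(|\Phi|)$, computable in polynomial time.
\end{proposition}

\begin{proof}
Propositions, Boolean operators and quantifiers translate directly. Consider $\Ex\alpha$. Replace the maximal state subformulas $\Psi_1,\dots,\Psi_k$ of $\alpha$ by fresh propositions $Y_1,\dots,Y_k$, and call the result $\alpha_0$.

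The register has a bit $r_\beta$ for each subformula $\beta$ of $\alpha_0$. For each subformula $\beta=\gamma\U_{<d}\delta$, it also has a binary counter $c_\beta\in\{0,\dots,d\}$. A step from $(y,\bar r,\bar c)$ to $(z,\bar r',\bar c')$ requires $E(y,z)$ and:
\begin{gather*}
r_{Y_i}\Leftrightarrow Y_i(y),\qquad r_{\neg\gamma}\Leftrightarrow\neg r_\gamma,\qquad r_{\gamma\vee\delta}\Leftrightarrow(r_\gamma\vee r_\delta),\\
r_{\X\gamma}\Leftrightarrow r'_\gamma,\qquad r_{\gamma\U\delta}\Leftrightarrow\big(r_\delta\vee(r_\gamma\wedge r'_{\gamma\U\delta})\big).
\end{gather*}
For $\beta=\gamma\U_{<d}\delta$, it requires $r_\beta\Leftrightarrow(c_\beta<d)$ and:
\[
c_\beta=\begin{cases}0&\text{if }r_\delta,\\ \min(c'_\beta+1,d)&\text{if }r_\gamma\wedge\neg r_\delta,\\ d&\text{otherwise.}\end{cases}
\]
Each subformula $\gamma\U\delta$ gives the fairness condition $\neg r_{\gamma\U\delta}\vee r_\delta$. The register, the step relation and the fairness conditions have total size $O(|\alpha_0|)$.

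Along a fair sequence of steps, $r_\beta$ is at every position the truth value of $\beta$ on the underlying path of $\K$. This is shown by induction on $\beta$, and only the Until cases need comment.
\begin{itemize}
\item If $\gamma\U\delta$ holds, its bit propagates backwards from the witness for $\delta$. If its bit is set, then this bit and $r_\gamma$ stay set until $r_\delta$ holds, which happens by fairness.
\item For $\beta=\gamma\U_{<d}\delta$, induction on $i=1,\dots,d$ shows that $c_\beta<i$ holds exactly at the positions satisfying $\gamma\U_{<i}\delta$.
\end{itemize}
Conversely, every path of $\K$ carries a fair sequence. Use the true values of the subformulas, and let $c_\beta$ be the distance to the first witness of $\beta$, or $d$ if $\beta$ fails.

We can therefore translate $\Ex\alpha$ as:
\[
\exists Y_1\dots Y_k.\,\Big(\bigwedge_i\forall y.\,\big(Y_i(y)\Leftrightarrow\widetilde{\Psi_i}(y)\big)\wedge\exists\bar r,\bar c.\,\big(r_{\alpha_0}\wedge\nm{Fair}(x,\bar r,\bar c)\big)\Big).
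\]
Each $\widetilde{\Psi_i}$ occurs once and the rest has size $O(|\alpha_0|)$, so the total size is linear.
\end{proof}

Theorem~\ref{th-main} follows from Proposition~\ref{prop-tableau} and Corollary~\ref{cor-rmso}.

\summary{\textbf{Translation by checkpoints:} Build $\widetilde\Phi$, eliminate its closures, and apply Lemma~\ref{lem-mso}. With $h=1$ this gives equivalents of $\Phi$ of size $O(|\Phi|^2)$ in \QCTL\ and in \MSO. For a rooted structure with $n$ states one may take $h=\lfloor\log(n+1)\rfloor$. Lemma~\ref{lem-qbf} then gives a \QBF\ instance of size $O(|\K|\cdot|\Phi|\cdot\lceil|\Phi|/h\rceil)$, which is $O(|\K|\cdot|\Phi|)$ when $|\Phi|=O(\log n)$.}

\section{Translating other path logics}
\label{sec-other}

\subsection{Overview}

The previous section used an explicit tableau. We now make no assumption on the syntax of the logic or on the way its model checker works. B\"uchi automata are nondeterministic and have one initial state. For a finite set $P$ of propositions and $L\subseteq(2^P)^\omega$, we write $\K,x\models\Ex L$ if some path from $x$ has its sequence of labels, restricted to $P$, in $L$.

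\begin{definition}
A \emph{path logic} $\calL$ is a set of nonempty finite words, called formulas. Each formula $\varphi$ has a set $P_\varphi$ of at most $|\varphi|$ propositions, computable in polynomial time, and a language $L(\varphi)\subseteq(2^{P_\varphi})^\omega$. We write $\Ex\varphi$ for $\Ex L(\varphi)$.

The logic has \emph{exponential automata} if, for some polynomial $\pi$, each $L(\varphi)$ and its complement are recognised by B\"uchi automata with at most $2^{\pi(|\varphi|)}$ states.
\end{definition}

A model-checking instance consists of $\varphi\in\calL$, a structure $\K$ on $\{0,\dots,n-1\}$, and a state $x$. The structure is given by its adjacency matrix and its table of $P_\varphi$-labels.

\begin{definition}
A \emph{lean reduction} for $\calL$ is a deterministic machine, with read-only input and write-only output, that maps each instance to a quantified circuit which is true iff $\K,x\models\Ex\varphi$. For some polynomial $q$ and $t=q(|\varphi|+\lceil\log n\rceil)$, it must use work space at most $t$, and the circuit must have at most $nt$ nodes and at most $t$ levels.
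\end{definition}

These bounds are modelled on Lemma~\ref{lem-qbf}. The number of wires is not restricted.

\begin{theorem}
\label{th-char}
Let $\calL$ be a path logic with exponential automata. The following are equivalent.
\begin{enumerate}
\item[(a)] Given $\varphi\in\calL$, one can compute in polynomial time a \QCTL\ formula equivalent to $\Ex\varphi$.
\item[(b)] $\calL$ has a lean reduction.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem-qbf} shows that (a) implies (b), even if the equivalence in (a) is only required on finite structures. For the converse, we first show that it suffices to define $\Ex\varphi$ on structures of at most exponential size. We then simulate the reduction on those structures.

\subsection{Reduction to small structures}

\begin{theorem}
\label{th-cutoff}
Let $L\subseteq(2^P)^\omega$ and $m\geq\max(1,|P|)$. Assume that $L$ and its complement have B\"uchi automata with at most $2^m$ states. Let $\Psi$ be a \QCTL\ formula that agrees with $\Ex L$ on all structures with at most $2^{3m+1}$ states.

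Then $\Ex L$ is equivalent, on all structures, to a \QCTL\ formula of size $O(m|\Psi|+m^2)$. This formula can be computed from $\Psi$, $P$ and $m$ alone, in time polynomial in $|\Psi|+m$.
\end{theorem}

\begin{proof}
Let $k=3m+1$. On a large structure, the formula will guess an automaton, check with $\Psi$ that it accepts only words of $L$, and run it.

\smallskip
\emph{Storing an automaton.} Let $\nm{Mem}(W,\nu)$ state that the map $\nu\colon V\to\bits^k$ restricts to a bijection from $W$ onto $\bits^k$. This formula has size $O(m)$, and it can be satisfied iff $|V|\geq2^k$. For a set variable $T$ and a tuple $\bar s$ of at most $k$ bits, put
\[
T[\bar s]=\exists y.\,\big(W(y)\wedge\nu(y)=\bar s0\cdots0\wedge T(y)\big).
\]
Two sets $T$ and $F$ describe a B\"uchi automaton $\calA$ with state set $\bits^m$ and initial state $\bar0$. It has a transition from $\bar r$ to $\bar r'$ on the letter $\bar a\in\bits^P$ iff $T[\bar r,\bar a,\bar r']$, and $\bar r$ is accepting iff $F[\bar r]$. As $2m+|P|\leq k$, every automaton with these states and this initial state is described by some $T$ and $F$.

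Write $P(y)$ for the tuple $(p(y))_{p\in P}$. Apply Lemma~\ref{lem-fair} to the step relation
\[
E(y,z)\wedge T[\bar r,P(y),\bar r']
\]
from $(y,\bar r)$ to $(z,\bar r')$, with the fairness condition $F[\bar r]$ and the initial configuration $(x,\bar0)$. We get a formula $\nm{Acc}(x)$ of size $O(m)$ that holds iff $\K,x\models\Ex L(\calA)$.

\smallskip
\emph{Checking the automaton.} Suppose that $L(\calA)\not\subseteq L$. The product of $\calA$ with an automaton for the complement of $L$ has at most $2^{2m+1}$ states and a nonempty language. Hence $L(\calA)\setminus L$ contains a word $uv^\omega$ with $|uv|\leq2^{2m+2}\leq2^k$.

Such words can be written on $W$. Given $k$-bit numbers $i,j$ and sets $P'=(p')_{p\in P}$, let $\K'$ be the following structure on $W$. Its labels are given by $P'$. Its edge relation $E'$ leads from the state numbered $j$ to the state numbered $i$, and from every other state to the one with the next number modulo $2^k$. The relation $E'$ has a definition of size $O(m)$. Each state of $\K'$ starts exactly one infinite path, and every $uv^\omega$ with $|uv|\leq2^k$ labels such a path for some $i,j,P'$.

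Let $\nm{Acc}'$ be $\nm{Acc}$ with $E'$ and $P'$ in place of $E$ and $P$. Let $\Psi'$ be $\Psi^\circ$ with the same replacements and with its quantifiers restricted to $W$. For $y\in W$, the formula $\nm{Acc}'(y)$ says that the word read from $y$ in $\K'$ is in $L(\calA)$. Since $\K'$ has $2^k$ states, the hypothesis on $\Psi$ applies to it, and $\Psi'(y)$ says that this word is in $L$. Therefore
\[
\nm{Sound}=\forall i,j,P',y.\,\big((W(y)\wedge\nm{Acc}'(y))\Rightarrow\Psi'(y)\big)
\]
holds iff $L(\calA)\subseteq L$.

\smallskip
\emph{The final formula.} Consider:
\[
\big(\Psi^\circ(x)\wedge\neg\exists W,\nu.\,\nm{Mem}\big)\;\vee\;\exists W,\nu,T,F.\,\big(\nm{Mem}\wedge\nm{Sound}\wedge\nm{Acc}(x)\big).
\]
If $|V|<2^k$, it reduces to $\Psi^\circ(x)$, which is correct by hypothesis. Otherwise it says that $\K,x\models\Ex L(\calA)$ for some automaton $\calA$ with $2^m$ states such that $L(\calA)\subseteq L$. One of these automata recognises $L$ itself, so this is equivalent to $\K,x\models\Ex L$.

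The formula has size $O(m|\Psi|)$ and contains four closures, each of width $O(m)$. Proposition~\ref{prop-elim} with $h=1$ removes them at an additive cost $O(m^2)$, and Lemma~\ref{lem-mso} gives the \QCTL\ formula.
\end{proof}

\subsection{From \QBF\ back to \QCTL}

\begin{proposition}
\label{prop-small}
Let $\calL$ be a path logic with a lean reduction. Given $\varphi\in\calL$ and $k\geq1$, one can compute, in time polynomial in $|\varphi|+k$, a \QCTL\ formula that agrees with $\Ex\varphi$ on all structures with at most $2^k$ states.
\end{proposition}

\begin{proof}
In this proof, ``polynomial'' means polynomial in $|\varphi|+k$. By Corollary~\ref{cor-rmso} it suffices to build an \RMSO\ formula. We may assume that the polynomial $q$ has nonnegative integer coefficients, and we put $t=q(|\varphi|+k)$.

Let $\K$ have $n\leq2^k$ states. Let $\nm{Num}(\nu)$ state that $\nu\colon V\to\bits^k$ is injective and that its image is closed under predecessor. Such a map exists, and it numbers the states from $0$ to $n-1$. It turns $(\varphi,\K,x)$ into an input of the reduction. Let $C$ be the output. It has at most $nt$ nodes and at most $t$ levels. We represent the node numbered $jn+\nu(y)$ by the pair $(y,j)$, with $y\in V$ and $0\leq j<t$.

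\smallskip
\emph{Defining $C$.} We need formulas saying that a node exists and has a given type or level, that it is the output, and that there is a wire between two nodes. Each of these facts can be decided in polynomial space, by running the reduction and scanning its output as it is produced.

The machine that does so need not store $\K$. It can compute $n$, and any symbol of the input, from $\varphi$ and from questions of the forms ``$u<n$?'', ``$u=\nu(x)$?'', ``is state $u$ labelled by $p$?'' and ``is there an edge from $u$ to $v$?''. Here $u$ and $v$ are $k$-bit numbers. The answers are definable from $\nu$ and $x$. For instance, the last one is
\[
\exists y,z.\,\big(\nu(y)=u\wedge\nu(z)=v\wedge E(y,z)\big).
\]
The configurations of the machine are bit strings of polynomial length. Its step relation is a Boolean formula of polynomial size in two such strings and the answer to the pending question. Acceptance is thus a closure of polynomial size, in which the state component is unused. This gives the required formulas, and they are computable in polynomial time.

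\smallskip
\emph{Evaluating $C$.} A set of nodes is represented by a tuple $\bar Z$ of $t$ set variables, where $(y,j)$ belongs to the set iff $Z_j(y)$. Let $\nm{Eval}(\bar X^1,\dots,\bar X^t,\bar Z)$ state that:
\begin{itemize}
\item a variable of level $i$ is in $\bar Z$ iff it is in $\bar X^i$;
\item a gate is in $\bar Z$ iff it evaluates to true when its true inputs are those in $\bar Z$;
\item the output is in $\bar Z$.
\end{itemize}
A quantifier over nodes becomes a state quantifier and a conjunction or disjunction over $j<t$. Only two such quantifiers are nested, so $\nm{Eval}$ has polynomial size. Since $C$ is acyclic, the first two conditions determine the values of all nodes. The formula
\[
\exists\nu.\,\big(\nm{Num}(\nu)\wedge\exists\bar X^1\,\forall\bar X^2\cdots Q\bar X^t\,\exists\bar Z.\,\nm{Eval}\big),
\]
in which the quantifiers on the $\bar X^i$ alternate, therefore says that $C$ is true for some numbering. For every numbering, $C$ is true iff $\K,x\models\Ex\varphi$.
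\end{proof}

We can now prove that (b) implies (a) in Theorem~\ref{th-char}. We may assume that $\pi$ has nonnegative integer coefficients.

\summary{\textbf{Translation from a lean reduction:} Given $\varphi$, put $m=\pi(|\varphi|)+|\varphi|$. Proposition~\ref{prop-small} with $k=3m+1$ gives a formula $\Psi$ that is correct on structures with at most $2^{3m+1}$ states. Theorem~\ref{th-cutoff} turns $\Psi$ into a \QCTL\ formula equivalent to $\Ex\varphi$. Both steps take time polynomial in $|\varphi|$.}

Let $\QCTL[\calL]$ extend \QCTL\ with formulas $\Ex\varphi(\Psi_1,\dots,\Psi_r)$, where $\varphi\in\calL$ and the state formulas $\Psi_i$ interpret the propositions of $P_\varphi$.

\begin{corollary}
Let $\calL$ be a path logic with exponential automata and a lean reduction. Then $\QCTL[\calL]$ translates into \QCTL\ in polynomial time. A lean reduction exists, in particular, when $\K,x\models\Ex\varphi$ is decidable in nondeterministic space polynomial in $|\varphi|+\log n$.
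\end{corollary}

\begin{proof}
Translate inductively into closure-free \RMSO. For $\Ex\varphi(\Psi_1,\dots,\Psi_r)$, bind a fresh set variable to each $\Psi_i$ with one $\Leftrightarrow$, as in Proposition~\ref{prop-tableau}. Apply to these variables the \MSO\ form of the formula given by Theorem~\ref{th-char}. Each $\Psi_i$ is used once, so the result has polynomial size, and Lemma~\ref{lem-mso} applies.

For the last statement, decide the instance deterministically by Savitch's theorem and print a constant.
\end{proof}

This covers, for example, \LTL\ with past modalities or with the finite-automaton connectives of~\cite{VW94}. The hypothesis on automata cannot simply be dropped from Theorem~\ref{th-char}. For $L=\{a^nb^nc^\omega\mid n\geq1\}$, model checking $\Ex L$ is in \nm{NL}, but $\Ex L$ is not definable in \MSO\ because $\{a^nb^n\mid n\geq1\}$ is not regular.

\section{Discussion on the quadratic bound}
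\label{sec-opt}

Savitch's theorem gives $\nm{NSPACE}(n)\subseteq\nm{DSPACE}(n^2)$, and its proof gives $\nm{NL}\subseteq\nm{ATIME}(\log^2n)$, where alternating machines have random access to their input. The exponent in Theorem~\ref{th-main} is tied to these two exponents.

\begin{theorem}
\label{th-opt}
Let $\gamma\geq1$.
\begin{enumerate}
\item Suppose that every $\Ex\alpha$ with $\alpha\in\LTL$ agrees on finite structures with some \QCTL\ formula of size $O(|\alpha|^\gamma)$. Then $\nm{NSPACE}(n)\subseteq\nm{DSPACE}(n^\gamma\log n)$.
\item Suppose that every such $\Ex\alpha$ agrees on finite structures with a formula of polynomial size made of a bounded number of quantifier blocks followed by a \CTL\ formula. Then $\nm{PSPACE}=\nm{PH}$.
\item If $\nm{NL}\subseteq\nm{ATIME}(\log^\gamma n)$, then every \QCTLs\ formula of size $m\geq2$ is equivalent to a \QCTL\ formula of size $O(m^\gamma\log m)$.
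\end{enumerate}
In 1 and 2, the formulas need not be computable from $\alpha$.
\end{theorem}

\begin{proof}
For 1 and 2 we combine the encoding of Sistla and Clarke~\cite{SC85} with a self-checking argument in the style of Karp and Lipton~\cite{KL80}.

Let $B\subseteq\bits^*$ be in $\nm{NSPACE}(n)$. It is accepted by a one-tape machine that stays between two end markers and idles once it has accepted. Write a run on an input of length $n$ as $\#c_0\#c_1\#\cdots$. Each $c_j$ has length $n+2$, and its scanned cell also carries the next transition. Let $G$ be the complete graph, with loops, on this fixed alphabet, each state being labelled by its name. For $u\in\bits^n$, let $\K_u$ be $G$ with a proposition $p_i$ true everywhere if $u_i=1$ and false everywhere otherwise.

Let $\alpha_n$ be the conjunction of three \LTL\ formulas.
\begin{itemize}
\item A chain $\beta_0\wedge\X(\beta_1\wedge\X(\cdots))$, with each $\beta_i$ of constant size, says that the word begins with $\#c_0\#$, where $c_0$ is initial for the input $p_1\cdots p_n$.
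\item A formula $\G\beta$ says that any three consecutive letters are compatible with the letter $n+3$ places after the middle one. Here $\beta$ is a fixed Boolean combination of formulas $\X^ja$, with $a$ a letter and $j\in\{0,1,2,n+4\}$.
\item An $\F$-formula says that an accepting state occurs.
\end{itemize}
Then $|\alpha_n|=O(n)$, and $\K_u,\#\models\Ex\alpha_n$ iff $u\in B$.

Now take any $A\in\nm{NSPACE}(n)$, with a machine whose configurations on inputs of length $n$ are coded by $r=O(n)$ bits. Let $B$ consist of the words $c\,i$, with $|c|=|i|$, such that the configuration $c$ leads to acceptance in at most $i$ steps, where $i$ is read in binary. Then $B\in\nm{NSPACE}(n)$. By induction on $i$, its characteristic function on $\bits^{2r}$ is the only function $b$ that satisfies, for all $c$ and $i$:
\begin{equation}
b(c,i)\iff c\text{ is accepting, or }i>0\text{ and }b(c',i-1)\text{ for a successor }c'\text{ of }c.
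\label{eq-rec}
\end{equation}

\emph{Proof of 1.} Apply Lemma~\ref{lem-qbf} to the assumed equivalent of $\Ex\alpha_{2r}$ and the fixed graph $G$. Replace the constants for each $p_i$ by a free variable. This gives a quantified circuit of size $O(r^\gamma)$ that computes $b$.

To decide $A$, enumerate the quantified circuits with $2r$ free variables by increasing size, until one satisfies~(\ref{eq-rec}). Evaluate it on the initial configuration with $i=2^r-1$. A circuit of size $s\geq r$ can be stored, evaluated and tested against~(\ref{eq-rec}) in space $O(s\log s)$. The search stops with $s=O(n^\gamma)$.

\smallskip
\emph{Proof of 2.} Choose $A\in\nm{NSPACE}(n)$ to be \nm{PSPACE}-complete. Guess a formula of polynomial size and of the assumed shape. Check universally that its values on the structures $\K_u$ satisfy~(\ref{eq-rec}), and use it as above. \CTL\ model checking takes polynomial time and the number of blocks is bounded, so each evaluation lies in a fixed level of \nm{PH}. Hence $A\in\nm{PH}$.

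\smallskip
\emph{Proof of 3.} In Proposition~\ref{prop-elim}, the formula $R_j$ serves only to define $R_0^*$ on $\bits^k$. We give a shorter definition of $R_0^*(\bar s,\bar t)$. Add two fixed vertices: a source with an edge to $\bar s$, and a sink with an edge from $\bar t$. Pad with isolated vertices to get a graph on $\bits^{k+1}$. The entry of its adjacency matrix at a given address is defined with one copy of $R_0$ and $O(k)$ other symbols.

By hypothesis, an alternating machine decides from this matrix, in time $T=O(k^\gamma)$, whether the sink is reachable from the source. We may assume that it alternates binary existential and universal choices. We may also assume that it reads its input only at the end of a branch, since it can guess each bit and check the guess on a separate universal branch.

Given the $O(T)$ choices, a deterministic multitape machine computes in time $O(T)$ the outcome of the branch: accept, reject, or compare the entry at some address with some bit. Time $O(T)$ is simulated by Boolean circuits of size $O(T\log T)$~\cite{PF79}. Quantify over the choices, then existentially over the gates of this circuit, and test the outcome. This defines $R_0^*$ with one copy of $R_0$ and $O(T\log T)$ other symbols.

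A closure of width $w$ now costs $O((w+1)^\gamma\log(w+2))$. The widths in $\widetilde\Phi$ satisfy $\sum_i(w_i+1)=O(m)$ and $\gamma\geq1$, so the total size is $O(m^\gamma\log m)$.
\end{proof}

Taking $\gamma=1$ in item 3, a lower bound $m^{1+\varepsilon}$ for translating \QCTLs\ into \QCTL\ would show that \nm{NL} is not contained in alternating logarithmic time.

\section{Conclusion}

Under the structure semantics, \QCTLs\ is at most quadratically more succinct than \QCTL, even with binary time bounds. For path logics with exponential automata, a polynomial-time translation into \QCTL\ exists exactly when a lean reduction to \QBF\ does. A \QCTL\ model checker can therefore handle all these logics after a polynomial rewriting of the formula alone.

We have not implemented the translations. They introduce many quantifier alternations, and by Theorem~\ref{th-opt} no translation of polynomial size can bound their number unless $\nm{PSPACE}=\nm{PH}$. Their behaviour with actual solvers remains to be measured. Our characterisation also concerns path logics and their nestings only. We do not know whether Theorem~\ref{th-cutoff} extends to branching-time properties with tree automata of exponential size.

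\appendix

\section{Proof of Lemma~\ref{lem-mso}}
\label{app-mso}

\begin{proof}
\emph{Item 1.} We first remove $\Leftrightarrow$ without copying subformulas. For a fresh bit variable $c$, we define a formula $\theta^{[c]}$ equivalent to $c\Leftrightarrow\theta$:
\begin{align*}
\theta^{[c]} &= c\Leftrightarrow\theta\qquad\text{if $\theta$ is an atom}\\
(\neg\theta)^{[c]} &= \exists c_1.\,\big((c\Leftrightarrow\neg c_1)\wedge\theta^{[c_1]}\big)\\
(\theta_1\star\theta_2)^{[c]} &= \exists c_1,c_2.\,\big((c\Leftrightarrow(c_1\star c_2))\wedge\theta_1^{[c_1]}\wedge\theta_2^{[c_2]}\big)\qquad\text{for }\star\in\{\vee,\Leftrightarrow\}\\
(\exists\xi.\,\theta)^{[c]} &= \exists\xi'.\,\forall\xi.\,\big((c\Rightarrow\xi=\xi')\Rightarrow\theta^{[c]}\big)
\end{align*}
In the last line $\xi'$ is fresh, and equality of sets or of bits is spelled out in constant size. That line gives $\exists\xi.\,\theta$ when $c$ is true and $\forall\xi.\,\neg\theta$ when $c$ is false. The remaining occurrences of $\Leftrightarrow$ have arguments of constant size and can be expanded. So $\exists c.\,(c\wedge\theta^{[c]})$ is equivalent to $\theta$, has linear size, and has no $\Leftrightarrow$.

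We now translate this formula into a \QCTL\ formula evaluated at the root. The formula
\[
\nm{uniq}(p)=\Ex\F p\wedge\forall p'.\,\big(\Ex\F(p\wedge p')\Rightarrow\All\G(p\Rightarrow p')\big)
\]
says that exactly one reachable state carries $p$~\cite{LM14}. A set variable becomes a proposition. A bit variable becomes a proposition that is read at the root. A state variable $y$ becomes a proposition $p_y$, and $\exists y$ becomes $\exists p_y$ guarded by $\nm{uniq}(p_y)$. The atoms $X(y)$, $y=z$ and $E(y,z)$ become
\[
\Ex\F(p_y\wedge X),\qquad\Ex\F(p_y\wedge p_z),\qquad\Ex\F(p_y\wedge\Ex\X p_z).
\]
Finally, the free variable $x$ is bound by $\exists p_x.\,(p_x\wedge\nm{uniq}(p_x)\wedge\cdots)$. Each symbol has constant cost. Correctness follows by induction, since every state is reachable from the root.

\smallskip
\emph{Item 2.} Propositions, Boolean operators, quantifiers and $\Ex\X$ translate directly. We define $(\Ex\Phi\U\Psi)^\circ(x)$ by its least fixpoint:
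\[
\forall Z.\,\Big(\forall y.\,\big[\big(\Psi^\circ(y)\vee(\Phi^\circ(y)\wedge\exists z.\,(E(y,z)\wedge Z(z)))\big)\Rightarrow Z(y)\big]\Rightarrow Z(x)\Big),
\]
where the scope of $\forall y$ is the square bracket. For $\All\Phi\U\Psi$, the inner test becomes $\forall z.\,(E(y,z)\Rightarrow Z(z))$. Each subformula is used once.
\end{proof}

\section{Proof of Lemma~\ref{lem-qbf}}
\label{app-qbf}

\begin{proof}
In $\Psi^\circ(x)$, replace the state variables by set variables guarded to be singletons, and move all quantifiers to the front. The size remains $O(|\Psi|)$. The matrix is a Boolean combination of statements of three kinds: $X$ is a singleton, $X\subseteq Y$, and some edge leads from $X$ to $Y$.

Represent each quantified set $X$ by $n$ variables $X_u$, at a level determined by the position and the kind of its quantifier. Represent the free sets, namely $\{x\}$ and the free propositions, by constants. The first two kinds of statement have circuits with $O(n)$ gates and wires; for singletons, use the successive disjunctions $X_0\vee\dots\vee X_u$. The third kind is
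\[
\bigvee_{u\in V}\Big(X_u\wedge\bigvee_{(u,v)\in E}Y_v\Big),
\]
which has $O(n)$ gates and $O(|\K|)$ wires. To print the circuit, it suffices to store the prenex formula and a constant number of counters.
\end{proof}

\end{document}
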